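\documentclass[11pt]{article}
\usepackage{fullpage,amssymb,amsmath,paralist}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{{\it Proof:\/}}{\hspace*{1em}\hfill$\Box$\vskip 0.1in}
\newcommand{\lead}{\mathrm{lead}}
\newcommand{\Run}{\textup{\textsc{Run}}}

\title{Stabilizing $k$-player Voronoi games on graphs\\ with $k^{O(k)}$ new edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
In the Voronoi game on a graph, each of $k$ players occupies a vertex, and
every vertex is shared equally among the players nearest to it. D\"urr and
Thang showed that a pure Nash equilibrium may not exist, and that recognizing
the instances which have one is $\mathcal{NP}$-complete. We ask how far a graph
can be from having an equilibrium. We prove that adding $k^{O(k)}$ edges always
suffices to create an exact pure equilibrium, whatever the size, the degrees or
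the diameter of the graph. For a connected graph on $n$ vertices, this
equilibrium can be chosen with social cost at most $n$ above the optimum of the
original graph. Some connected graphs require $\Omega(k)$ new edges. If edges
may only be deleted, then $\Omega(n)$ deletions can be necessary, already for
two players.
\end{abstract}

\section{Introduction}

The Voronoi game on graphs is a model of competition between shops in a
network. Each of $k$ players opens a facility at a vertex of a graph with $n$
vertices. Every vertex is also a customer, who goes to a nearest facility, and
each player wants as many customers as possible. D\"urr and Thang~\cite{DT}
gave a graph on nine vertices where two players have no pure Nash equilibrium,
and proved that deciding whether an equilibrium exists is
$\mathcal{NP}$-complete when $k$ is part of the input.

Suppose that a planner is in charge of a network without an equilibrium. The
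planner cannot pay the players or restrict their choices, but can build or
close roads. This raises the following questions.
\begin{itemize}
\item How many edges must be added to create an equilibrium? Does this number
  grow with the size of the graph?
\item Is deleting edges as effective as adding them?
\item Can the new equilibrium be made cheap for the customers?
\end{itemize}
We show that $k^{O(k)}$ new edges suffice in every graph. So for a fixed number
of players, every graph is within a constant number of edges of one with an
exact equilibrium. Moreover the planner may name any $k$ sites in advance, and
obtain an equilibrium in which each customer travels at most one step more than
his original distance to those sites. In the other direction, there are
connected graphs which need at least $(k-3)/12$ new edges, and graphs in which
two players have no equilibrium unless at least $n/18$ edges are deleted, if
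deletion is the only operation. We leave open whether the number of new edges
can be bounded by a polynomial in $k$. Our upper bound is an existence result,
and its constants are large even for $k=2$.

Earlier existence results concern special graphs or many players. Equilibria
have been studied on cycles~\cite{DT,MMPS}, on transitive graphs~\cite{FMM} and
on hypercubes~\cite{Sty}. They exist on any fixed continuous network~\cite{FS},
and in games with finitely many relevant locations~\cite{NS,FHMT}, once the
players are numerous enough; in our setting the condition of~\cite{FHMT} reads
$k\ge 2n$. The idea of stabilizing a game by editing its graph comes from
cooperative matching games~\cite{BCKPS,IKKKO}. To our knowledge it has not been
considered for the Voronoi game.

The closest work in method is on undominated committees~\cite{ELS}. A theorem
of Jiang, Munagala and Wang~\cite{JMW}, with constants improved
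in~\cite{CLRVW,SNL}, implies that every graph has a set $W$ of
$O(1/\varepsilon)$ vertices such that no vertex is strictly closer than $W$ to
more than $\varepsilon n$ customers. It is natural to join the players to such
a set. But this leaves an error proportional to $\varepsilon n$, whereas an
equilibrium is destroyed by a fraction of one customer. Also a new edge has
length one, so a rival who only ties with $W$ beats a player who relies on an
edge to $W$.

Our proof has two parts. First we construct a set $W$ for which the error is
bounded, with no additive term, by the advantage that new edges can provide. As
in~\cite{SNL} (see also the exposition~\cite{CRW}), the set is obtained by
independent sampling from a distribution given by a fixed point theorem. Then
we let the players make improving moves, while we add edges for the player who
has just moved and withdraw some older ones. A variant of Rosenthal's
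potential~\cite{Ros} shows that this process stops.

\section{The game}

We use the model of~\cite{DT}. Its ingredients are the following.
\begin{itemize}
\item There are $k\ge2$ players and a finite undirected graph $G(V,E)$ with
  $n=|V|$. We write $d(u,v)$ for the length of a shortest path. If there is no
  path we put $d(u,v)=n$ instead of $\infty$, which changes no comparison
  between distances. For a nonempty set $A$, let $d(v,A)=\min_{a\in A}d(v,a)$.
\item A \emph{strategy profile} is a vector $f=(f_1,\ldots,f_k)\in V^k$.
  Several players may occupy the same vertex.
\item Each customer $v\in V$ divides one unit equally among the players $i$ for
  which $d(v,f_i)$ is smallest. The \emph{payoff} of a player is the total that
  he receives.
\end{itemize}
A profile is an \emph{equilibrium} if no player can strictly increase his
payoff by moving alone to another vertex. All equilibria in this paper are
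pure. In a connected graph, the \emph{social cost} of $f$ is
$\sum_v\min_i d(v,f_i)$. When the graph is edited, the vertex set stays the
same, and both payoffs and deviations are evaluated in the edited graph.

For nonempty sets $A,B\subseteq V$ and an integer $j$ we define
\[
  \lead_j(A,B):=|\{v\in V: d(v,A)+j\le d(v,B)\}|,
\]
the number of customers to whom $A$ is at least $j$ steps closer than $B$. We
omit the braces around a single vertex. The bracket $[\,\cdot\,]$ is $1$ if the
enclosed condition holds and $0$ otherwise.

\section{Example: the hexagon with three leaves}

Let $\Gamma$ be the cycle $u_0,\ldots,u_5$ with a leaf $u_j'$ attached to $u_j$
for $j=0,2,4$. Its diameter is $4$. Every vertex of $\Gamma$ has a
\emph{reply}, that is, another vertex which is strictly closer to at least five
of the nine customers. Nine-vertex graphs with this property appear
in~\cite{DT,GMPPR}. Up to symmetry there are three cases. The reply to $u_0'$
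is $u_0$. The reply to $u_0$ is $u_3$, and the reply to $u_1$ is $u_2$; in both
cases it wins $u_2,u_2',u_3,u_4,u_4'$. We derive our two lower bounds from this
graph.

\begin{lemma}\label{lem:delete}
For every positive multiple $n$ of $9$ there is a connected graph on $n$
vertices which has no equilibrium for two players after the deletion of any set
of fewer than $n/18$ edges.
\end{lemma}
\begin{proof}
Replace each vertex of $\Gamma$ by a clique of size $s=n/9$, and each edge by a
complete bipartite graph. Wherever one player stands, let the other go to the
clique of the reply. Every clique is then divided as the corresponding vertex
of $\Gamma$, with one exception: if the two occupied cliques are adjacent,
their union is split evenly. So the replying player is ahead by at least $s$.

Now delete $t<s/2$ edges. Nonadjacent vertices were joined by $s$ edge-disjoint
shortest paths, so a distance changes only between the two ends of a deleted
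edge. Hence at most $t$ customers change their assignment, and the replying
player is still ahead by $s-2t>0$. Thus in any profile each player can obtain
more than $n/2$, and there is no equilibrium.
\end{proof}

\begin{lemma}\label{lem:lower}
For every $k\ge2$ there are arbitrarily large connected graphs to which at
least $(k-3)/12$ edges must be added to obtain an equilibrium for $k$ players.
\end{lemma}
\begin{proof}
Let $m=\lfloor k/2\rfloor$ and $s>18m+1$. A \emph{town} is a copy of $\Gamma$
with $s-1$ further leaves attached to each of its nine vertices. It has $9s$
vertices and diameter $6$. Take $m$ towns, and join one of the nine original
vertices of each town to a common hub by a path of length $19$. Then
$n=9sm+18m+1<5sk$, so the poorest player always gets less than $5s$.

Suppose that there is an equilibrium after $t$ edges are added. Every vertex of
a town is within distance $12$ of some player. Otherwise that whole town is at
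distance at least $7$ from all players, and the poorest player could get $9s$
by moving there.

Call a town \emph{intact} if no new edge meets it or the interior of its path.
Its \emph{zone} consists of the town and the first six vertices of the path
outside the town. A player outside this zone is at distance at least $7$ from
the town. A player inside it is at distance at least $13$ from the other towns,
and so receives nothing from them. If the zone contains no other player, a
player can get $9s$ by moving to the town. If it contains exactly one other
player, he can get $5s$: he chooses the reply if his rival is on a vertex of
$\Gamma$, and otherwise the vertex of $\Gamma$ nearest to his rival.

So the zone of an intact town is not empty. It cannot contain just one player,
since that player would have at least $9s$, and the poorest player would then
be outside and would move in. It cannot contain just two, since together they
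would have at most $9s+18m+1<10s$, and one of them could improve. There are at
least $m-2t$ intact towns, so $3(m-2t)\le k$, which gives $t\ge(k-3)/12$.
\end{proof}

\section{Anchor sets}

In this section we construct the set $W$ to which all players will be joined.
We need an inequality about random variables, whose proof is in the appendix.
Note that it allows any dependence between $X$ and $Y$.

\begin{lemma}\label{lem:prob}
Let $X,Y$ be random variables taking finitely many integer values, where $Y$ is
distributed as the minimum of $T\ge25$ independent copies of $X$. Let $X'$ be a
copy of $X$ independent of $(X,Y)$. Then
\[
 \Pr(X+6\le Y)\le\frac{8}{\sqrt T}
 \Bigl(\Pr(Y+2\le X)+\Pr(X'+2\le\min\{X,Y\})\Bigr).
\]
\end{lemma}

The next lemma says that a small set $U$ can be far ahead of $W$ on some
customers only if, on many more customers, either $W$ is well ahead of $U$ or a
single vertex is well ahead of both.

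\begin{lemma}\label{lem:anchor}
Let $C,R$ be positive integers and let $A\subseteq V$ with $1\le|A|\le R$.
There is a set $W\supseteq A$ with $|W|\le64C^2R^3$ such that every set
$U\supseteq A$ with $|U|\le R$ satisfies
\begin{equation}\label{eq:anchor}
  C\cdot\lead_6(U,W)\le\lead_2(W,U)+\max_{w\in V}\lead_2(w,U\cup W).
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal U$ be the family of sets $U\supseteq A$ of size at most $R$, and
let $T=64C^2R^2$. Suppose that the lemma fails. Then for every tuple
$(U_1,\ldots,U_T)\in\mathcal U^T$ we can fix a set
$\beta(U_1,\ldots,U_T)\in\mathcal U$ which violates~\eqref{eq:anchor} for
$W=U_1\cup\cdots\cup U_T$.

Map each probability distribution $\mu$ on $\mathcal U$ to the distribution of
$\beta(U_1,\ldots,U_T)$, where the $U_j$ are drawn independently from $\mu$.
This is a polynomial map from a simplex to itself, so by Brouwer's theorem it
has a fixed point $\mu$. Draw $U_1,\ldots,U_T,U'$ independently from this
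$\mu$, and put $W=\bigcup_jU_j$ and $U=\beta(U_1,\ldots,U_T)$. Since
$\lead_2(U',U\cup W)\le R\max_w\lead_2(w,U\cup W)$, every outcome satisfies
\[
  CR\cdot\lead_6(U,W)>\lead_2(W,U)+\lead_2(U',U\cup W).
\]
On the other hand $U$ has distribution $\mu$. So for each customer $v$,
Lemma~\ref{lem:prob} applies to $X=d(v,U)$, $Y=d(v,W)$ and $X'=d(v,U')$, with
$8/\sqrt T=1/(CR)$. Summing over $v$, the expectation of the left side is at
most that of the right side, a contradiction.
\end{proof}

\section{Adding $k^{O(k)}$ edges creates an equilibrium}

Fix a nonempty set $A$ of at most $k$ vertices, and put
\[
  N=18k^3,\qquad R=4(N+1)^k,\qquad C=28k^2 .
\]
Let $W$ be the set given by Lemma~\ref{lem:anchor} for these parameters.

We describe a process whose state consists of a profile $f$, a set
$Z\subseteq V$, and a \emph{link set} $L_i$ for each player $i$. Let $P$ be the
set of occupied vertices. The \emph{current graph} $G^*$ is obtained from $G$
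by joining each $f_i$ to all other vertices of $L_i\cup P$. Initially all
players are on one vertex of $W$, where they are considered to have arrived in
some fixed order, and $Z=L_1=\cdots=L_k=W$.

A \emph{move} is made as follows. If $f$ is an equilibrium of $G^*$, the whole
process halts. Otherwise choose a player $i$ and a vertex $x$ such that going
to $x$ strictly increases his payoff in $G^*$. Players on the same vertex have
the same improving moves, so we always take $i$ to be the latest arrival among
the players on his vertex.
\begin{itemize}
\item If $x\in P$, the move is a \emph{join}, and $Z$ is unchanged.
\item If $x\notin P$, the move is an \emph{opening}. We choose a vertex $w$
  maximizing $\lead_2(w,Z\cup\{x\})$, and we add $x$ and $w$ to $Z$.
\end{itemize}
In both cases we then set $f_i:=x$ and $L_i:=Z$. Until his next move, player
$i$ \emph{protects} the vertices which were occupied just before this move, the
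vertex $x$, and, for an opening, the vertex $w$. At any time at most
$k(k+2)\le N$ vertices are protected.

To keep $Z$ small we organize the moves recursively. The procedure $\Run(1)$
makes one move. For $1\le r\le k$, the procedure $\Run(r+1)$ stores the current
set $Z$ in a local variable $Z_0$, and repeats the following steps.
\begin{enumerate}[(i)]
\item Call $\Run(r)$.
\item If more than $r$ distinct players have moved since this call of
  $\Run(r+1)$ began, return.
\item Otherwise \emph{prune}: split the unprotected vertices of
  $Z\setminus Z_0$ into $N$ possibly empty parts whose sizes differ by at most
  one, and delete one part from $Z$ and from all link sets.
\end{enumerate}
In step (iii) we choose a part whose deletion increases the fewest of the $kn$
numbers
\[
  e_i(v):=\min\{d(v,f_i),\,1+d(v,L_i)\}.
\]
The process is a single call of $\Run(k+1)$. A call of $\Run(r)$ returns only
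after at least $r$ distinct players have moved in it. In particular
$\Run(k+1)$ never returns, so the process either halts at an equilibrium or
makes infinitely many moves.

The following invariants are immediate. We have $W\subseteq L_i\subseteq Z$ and
$P\subseteq Z$. If $i$ arrived at his current vertex later than $j$ arrived at
his, then $L_j\subseteq L_i$. The link set of the latest mover is $Z$. In
particular $G^*$ has at most $k|Z|$ new edges.

\begin{lemma}\label{lem:size}
At all times $|Z\setminus W|<3(N+1)^k$.
\end{lemma}
\begin{proof}
Let $B_r=3(N+1)^{r-1}-1$. We show by induction that, during a call of
$\Run(r)$, the set $Z$ never has more than $B_r$ vertices which it did not have
when the call began. For $r=1$ this is clear, as $B_1=2$.

In $\Run(r+1)$, suppose that an iteration begins with
$|Z\setminus Z_0|\le N(B_r+1)$, as the first one does. Throughout step (i) we
then have $|Z\setminus Z_0|\le N(B_r+1)+B_r=B_{r+1}$. If step (iii) begins with
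$|Z\setminus Z_0|>N(B_r+1)$, then more than $NB_r$ of these vertices are
unprotected, and at least $B_r$ are deleted. So the next iteration also begins
with $|Z\setminus Z_0|\le N(B_r+1)$. The lemma is the statement for
$\Run(k+1)$.
\end{proof}

Next we determine the distances $d^*$ in $G^*$. For a customer $v$ put
\[
  \alpha(v)=d(v,W),\qquad\theta(v)=d(v,Z),\qquad\lambda(v)=\min_ie_i(v).
\]
We drop the argument $v$ when it is fixed. By the invariants $\theta\le\alpha$.
Moreover $\lambda=\theta$ if $d(v,P)=\theta$, and $\lambda=\theta+1$ otherwise.
For a vertex $x$ let
\[
  y(v,x)=\begin{cases}
    \min\{e_j(v):f_j=x\}&\text{if }x\in P,\\
    d(v,x)&\text{otherwise.}
  \end{cases}
\]
Note that $y(v,x)\le d(v,x)$. For $x\in P$ the minimum is attained by the
latest arrival at $x$.

\begin{lemma}\label{lem:dist}
For all $v,x\in V$ we have $d^*(v,x)\ge\min\{y(v,x),\lambda(v)+1\}$, with
equality if $x\in P$.
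\end{lemma}
\begin{proof}
Fix $v$ and let $g(x)$ be the right side. Then $g(v)=0$ and $g\le n$. So the
inequality follows if $g(x)\le g(x')+1$ whenever $x,x'$ are adjacent in $G^*$.
If $x'\in P$, then $g(x)\le\lambda+1\le g(x')+1$. If $x'\notin P$, then either
$xx'$ is an edge of $G$, or $x'$ is in the link set of a player on $x$. In both
cases $y(v,x)\le d(v,x')+1=y(v,x')+1$, which suffices.

Conversely $d^*(v,f_j)\le e_j(v)$ for every $j$, and $P$ is a clique of $G^*$.
This gives equality on $P$.
\end{proof}

Thus every customer sees the players at no more than two consecutive
distances. This suggests a potential with one Rosenthal term for each relevant
distance. Let
\[
  c_1=1-\frac1k,\qquad c_m=\frac1m\quad(2\le m\le k),\qquad
  \varphi(m)=c_1+\cdots+c_m,\qquad\varphi(0)=0 .
\]
Then $1\ge c_1\ge\cdots\ge c_k=1/k$ and $c_1\ge1/2$. The \emph{levels} of a
customer $v$ are the at most nine integers of the set
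\[
  \Lambda_v=\{\alpha-5,\alpha-4,\ldots,\alpha+1\}\cup\{\theta,\theta+1\}.
\]
The potential is $\Psi=\sum_v\Psi_v$, where
\[
  \Psi_v=\sum_{\ell\in\Lambda_v}\varphi\bigl(|\{j:e_j(v)\le\ell\}|\bigr).
\]
Clearly $0\le\Psi_v\le9k$. We call a vertex $z$ \emph{deep} for $v$ if
$d(v,z)\le\alpha(v)-6$. If $Z$ contains no deep vertex, then
$\Lambda_v=\{\alpha-5,\ldots,\alpha+1\}$, and otherwise $\theta$ is attained by
a deep vertex. So $\Lambda_v$ can change only when a vertex deep for $v$ enters
or leaves $Z$.

With each move $t$, whose destination is $x$, we associate three quantities.
The first is the gain $\gamma_t>0$ of the mover, measured in the graph $G^*$
before the move. The second is the set
\[
  D_t=\{v:\ d(v,P)>\theta(v)\text{ and }y(v,x)\ge\theta(v)+2\},
\]
also evaluated before the move. The third is $h_t=\lead_6(\{x,w\},W)$ for an
opening, which counts the customers for whom $x$ or $w$ is deep, and $h_t=0$
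for a join. We show that the potential grows by more than the gain. The surplus
will pay for the prunings.

\begin{lemma}\label{lem:move}
A move $t$ increases $\Psi$ by at least $\gamma_t+|D_t|/(2k)+4kh_t$.
\end{lemma}
\begin{proof}
Let player $i$ move to $x$. Unprimed symbols refer to the state before the
move. For an opening let $B$ be the set of customers counted by
$\lead_2(w,Z\cup\{x\})$, and for a join let $B=\emptyset$. Let $\gamma(v)$ be
the contribution of customer $v$ to $\gamma_t$. We claim that every customer
$v$ not counted by $h_t$ satisfies
\begin{equation}\label{eq:customer}
  \Psi'_v-\Psi_v\ge\gamma(v)+\frac1k[v\in D_t]+\frac12[v\in B].
\end{equation}

Fix such a customer, and write $e=e_i(v)$, $e'=e'_i(v)$ and $y=y(v,x)$. The new
link set of $i$ contains $Z$, so
\[
  e'\le y\qquad\text{and}\qquad e'\le\theta+1 .
\]
The set $\Lambda_v$ and the numbers $e_j(v)$ for $j\ne i$ do not change. With
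$m_\ell=|\{j\ne i:e_j(v)\le\ell\}|$ we therefore have
\[
  \Psi'_v-\Psi_v=\sum_{\ell\in\Lambda_v}\delta_\ell,\qquad\text{where}\quad
  \delta_\ell=c_{m_\ell+1}\bigl([e'\le\ell]-[e\le\ell]\bigr).
\]

Let $M$ be the number of players other than $i$ at distance $\lambda$ from $v$
in $G^*$. By Lemma~\ref{lem:dist} we have $M\ge m_\lambda$, and the remaining
other players are at distance $\lambda+1$. So player $i$ receives from $v$ the
amount $1$, $1/(M+1)$, $[M=0]/k$ or $0$, according as his distance is less than
$\lambda$, equal to $\lambda$, equal to $\lambda+1$, or larger. The first two
amounts differ by at most $c_1$, and the second and third differ by exactly
$c_{M+1}$. His old distance is $\min\{e,\lambda+1\}\ge\lambda$, because he is
the latest arrival on his vertex. His distance after deviating is at least
$\min\{y,\lambda+1\}$. Hence $\gamma(v)\le\sum_\ell g_\ell$, where
\[
  g_{\lambda-1}=c_1[y\le\lambda-1],\qquad
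  g_\lambda=c_{M+1}\bigl([y\le\lambda]-[e\le\lambda]\bigr),
\]
and $g_\ell=0$ for all other $\ell$. The nonzero terms belong to levels of $v$.
Indeed $\lambda\in\Lambda_v$ always. If $y\le\lambda-1$, then the move is an
opening and $x$ is not deep, so $\alpha-5\le y\le\lambda-1\le\alpha$.

We now check that $\delta_\ell\ge g_\ell$ for every $\ell\in\Lambda_v$.
\begin{enumerate}[(i)]
\item If $\ell<\lambda$, then $m_\ell=0$ and $e>\ell$. So
  $\delta_\ell=c_1[e'\le\ell]\ge g_\ell$, since $e'\le y$.
\item If $\ell>\lambda$, then $e'\le\theta+1\le\ell$. So
  $\delta_\ell\ge0=g_\ell$.
\item Suppose that $\ell=\lambda=\theta$. We have $e_j(v)=\theta$ if and only
  if $d(v,f_j)=\theta$, and this condition depends only on the vertex $f_j$.
  So $M=m_\lambda$, and $\delta_\ell\ge g_\ell$ follows from $e'\le y$.
\item If $\ell=\lambda=\theta+1$, then $e'\le\ell$. As $m_\lambda\le M$, we get
  \[
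   \delta_\ell\ge c_{M+1}\bigl(1-[e\le\lambda]\bigr)
   =g_\ell+c_{M+1}[y\ge\theta+2].
  \]
\end{enumerate}
If $v\in D_t$, then case (iv) occurs and gives a surplus of at least $1/k$. If
$v\in B$, consider $\ell=d(v,w)+1$. We have $e'\le\ell<\min\{\theta,y\}$, and
$\ell\in\Lambda_v$ since $w$ is not deep. At this level case (i) gives
$\delta_\ell=c_1\ge1/2$, while $g_\ell=0$. The two surpluses arise at different
levels, which proves~\eqref{eq:customer}.

For a join, summing~\eqref{eq:customer} over all customers proves the lemma.
Consider an opening. For each of the $h_t$ excluded customers, the left side
of~\eqref{eq:customer} is at least $-9k$ and the right side is at most
$2\le k$. Therefore
\begin{equation}\label{eq:opening}
  \Psi'-\Psi\ge\gamma_t+\frac{|D_t|}{k}+\frac{|B|}{2}-10kh_t .
\end{equation}
Let $Z'=Z\cup\{x,w\}$ and $U=(Z'\setminus W)\cup A\cup P\cup\{x,w\}$. By
Lemma~\ref{lem:size} we have $|U|\le3(N+1)^k+2k+2\le R$, so~\eqref{eq:anchor}
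holds for $U$. We estimate its three terms.

First, $\lead_6(U,W)\ge h_t$. Second, suppose that $d(v,W)+2\le d(v,U)$. As
$W\subseteq Z\subseteq U\cup W$, we have $\theta=\alpha$. As
$P\cup\{x\}\subseteq U$, both $d(v,P)$ and $y(v,x)=d(v,x)$ are at least
$\theta+2$. So $v\in D_t$, and hence $\lead_2(W,U)\le|D_t|$. Third,
$U\cup W\supseteq Z\cup\{x\}$, so by the choice of $w$ the maximum
in~\eqref{eq:anchor} is at most $|B|$.

Thus $28k^2h_t\le|D_t|+|B|$, which gives $14kh_t\le|D_t|/(2k)+|B|/2$. Together
with~\eqref{eq:opening} this proves the lemma.
\end{proof}

\begin{lemma}\label{lem:prune}
Consider a pruning which deletes a set $Q$, and let $I$ be the set of moves
made during step (i) of the same iteration. The pruning decreases $\Psi$ by at
most
\[
  \frac1{2k^2}\sum_{t\in I}|D_t|+2k\sum_{z\in Q}\lead_6(z,W).
\]
\end{lemma}
\begin{proof}
Let the pruning belong to a call of $\Run(r+1)$. Call a player \emph{active} if
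he has moved since this call began, and \emph{idle} otherwise. By step (ii) at
most $r$ players are active, and at least $r$ players move in $I$. So the last
move of every active player belongs to $I$. The link set of an idle player was
contained in $Z$ when this call began, and when each call nested in it began.
So none of the prunings of these calls, up to and including the present one,
can touch it.

Fix a customer $v\notin\bigcup_{t\in I}D_t$. We claim that for every active
player $i$, the number $e_i(v)$ has not changed since his last move, and does
not change now, whichever of the $N$ parts is deleted. We use induction on the
time $t$ of this last move. Let $x$ be its destination, and let $P$, $\theta$
and $y=y(v,x)$ refer to the state just before it. Just after the move,
\[
  e_i(v)=\min\{d(v,x),\ \theta+1,\ d(v,w)+1\},
\]
where the last term is absent for a join. Later this number can only increase.
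Since $v\notin D_t$, we have $d(v,P)=\theta$ or $y\le\theta+1$.

If $d(v,P)=\theta$ or $d(v,x)\le\theta+1$, then the minimum is attained through
$x$ itself or through a link which $i$ protects, and the claim holds. Otherwise
$y\le\theta+1<d(v,x)$. Then the move is a join, and a player $j$ already on $x$
had $e_j(v)=\theta+1$, which is also the value of $e_i(v)$ after the move.
Player $j$ has not moved since, because $i$ arrived at $x$ after him and is
still there. So $L_j\subseteq L_i$ and $e_i(v)\le e_j(v)$ from time $t$ on.
Finally $e_j(v)$ stays constant, by induction if $j$ is active and by the first
paragraph if $j$ is idle. This proves the claim.

Hence at most $k\sum_{t\in I}|D_t|$ of the numbers $e_i(v)$ can be increased by
the deletion of a part. Each of them is increased by at most one part, since
that part must contain all vertices of $L_i$ nearest to $v$. So the chosen part
increases at most $(k/N)\sum_{t\in I}|D_t|$ of them. With the sets $\Lambda_v$
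held fixed, each increase costs at most $1$ on each of at most nine levels. As
$9k/N=1/(2k^2)$, this gives the first term.

It remains to update the sets $\Lambda_v$. Such a set changes only if $Q$
contains a vertex deep for $v$. It then loses at most two levels, each
contributing at most $k$, and any new level contributes a nonnegative amount.
This gives the second term.
\end{proof}

\begin{theorem}\label{thm:main}
Let $k\ge2$, let $G$ be any graph, and let $A$ be a nonempty set of at most $k$
vertices. One can add at most $k^{O(k)}$ edges to $G$ so that the resulting
graph has an equilibrium for $k$ players, in which every customer $v$ is at
distance at most $d(v,A)+1$ from a player. Here $d$ is the distance in $G$, and
the bound on the number of edges depends only on $k$.
\end{theorem}
\begin{proof}
Run the process, and charge the losses of Lemma~\ref{lem:prune} to earlier
moves. For each $r\in\{1,\ldots,k\}$, a move $t$ lies in exactly one call of
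$\Run(r)$, and the iteration containing that call performs step (iii) at most
once. So $t$ belongs to the set $I$ of at most $k$ prunings, and the first
terms charge it at most $|D_t|/(2k)$ in total. We charge the term
$2k\,\lead_6(z,W)$ of a deleted vertex $z$ to the opening $t$ at which $z$ last
entered $Z$. This term is at most $2kh_t$, and an opening is charged for at
most two deletions.

By Lemma~\ref{lem:move}, all these charges are covered by the surplus of the
move. So at any time $\Psi$ is at least the sum of the gains $\gamma_t$ of the
moves made so far. Payoffs are multiples of $1/k!$, so each gain is at least
$1/k!$, whereas $\Psi\le9kn$. Hence there are finitely many moves, and the
process halts with an equilibrium of $G^*$.

By Lemmas~\ref{lem:anchor} and~\ref{lem:size}, the number of new edges in $G^*$
is at most
\[
  k|Z|\le k\,(64C^2R^3+R)=k^{O(k)} .
\]
Since $A\subseteq W\subseteq L_i$, every player is within distance $d(v,A)+1$
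of every customer $v$.
\end{proof}

If $G$ is connected, we may take for $A$ the vertices of a profile of minimum
social cost in $G$. The social cost of the new equilibrium then exceeds that
minimum by at most $n$. The minimum is at least $n-k$, so for $k\le n/2$ the
ratio between the two is at most $3$.

\section*{Appendix}
\setcounter{lemma}{2}
\begin{lemma}
Let $X,Y$ be random variables taking finitely many integer values, where $Y$ is
distributed as the minimum of $T\ge25$ independent copies of $X$. Let $X'$ be a
copy of $X$ independent of $(X,Y)$. Then
\[
 \Pr(X+6\le Y)\le\frac{8}{\sqrt T}
 \Bigl(\Pr(Y+2\le X)+\Pr(X'+2\le\min\{X,Y\})\Bigr).
\]
\end{lemma}
\begin{proof}
Let $S_1$ and $S_2$ be the two probabilities on the right, and let
$S=S_1+S_2$. Write $F(\ell)=\Pr(X\le\ell)$, so that
$\Pr(Y>\ell)=(1-F(\ell))^T$. For every integer $\ell$ we have
\begin{align}
  S_1&\ge\Pr(Y\le\ell)-F(\ell+1),\label{eq:s1}\\
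  S_2&\ge F(\ell)\cdot\Pr(\min\{X,Y\}\ge\ell+2).\label{eq:s2}
\end{align}
Let $m$ be the least integer with $F(m)\ge1/2$. There are two cases.

\begin{enumerate}[(i)]
\item Suppose that $\Pr(Y\le m-2)\ge3/4$. Then~\eqref{eq:s1} with $\ell=m-2$
gives $S\ge1/4$. Let $a$ be the least integer with $F(a)\ge1/\sqrt T$. If
$X<Y$, then $X<a$ or $Y>a$. Hence
\[
  \Pr(X+6\le Y)\le\frac1{\sqrt T}+\exp(-\sqrt T)\le\frac2{\sqrt T}
  \le\frac{8S}{\sqrt T}.
\]

\item Otherwise $(1-F(m-2))^T>1/4$, and so $F(m-2)<(\ln4)/T<1/8$. It follows
that
\[
  \Pr(\min\{X,Y\}\ge m-1)\ge\Pr(Y>m-2)-F(m-2)\ge1/8,
\]
and~\eqref{eq:s2} with $\ell=m-3$ gives $F(m-3)\le8S_2$.

Let $p=F(m-4)$. Since $(1-p)^{T-1}\ge1/4$, we have
$\Pr(Y\le m-4)\ge Tp(1-p)^{T-1}\ge Tp/4$. By~\eqref{eq:s1} with $\ell=m-4$ we
get $Tp/4\le S_1+8S_2$, and hence $p\le32S/T$.

Let $q=\Pr(X\ge m+3)$, which is at most $1/2$. If $X\ge m+3$, then either
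$Y+2\le X$ or $\min\{X,Y\}\ge m+2$. So~\eqref{eq:s2} with $\ell=m$ gives
$q\le S_1+2S_2\le2S$. Therefore
\[
  \Pr(Y\ge m+3)=q^T\le2^{2-T}S\le S/T .
\]

Finally, $X+6\le Y$ implies that $X\le m-4$ or $Y\ge m+3$. Its probability is
thus at most $33S/T$, which is at most $8S/\sqrt T$ because $T\ge25$.
\end{enumerate}
\end{proof}

\end{document}
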